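\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\boldsymbol{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE\bf The Largest Sampling Time for Phase-locking\\ of $2^\ell$ Identical Oscillators over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how slowly $n$ identical phase oscillators can be sampled and still phase-lock, when each link is present independently with probability $p\in(0,1)$ at each step. The coupling function is odd and attractive, with positive slope at zero. Let the gain $h$ be the product of this slope, the coupling strength, and the sampling time, and let $H_n=1/(2-2\cos(\pi/n))\sim n^2/\pi^2$. On the complete graph with fixed $p$, mean-square stability of the linearization requires $h=O(1/n)$. We prove that, if $n$ is a power of two, the phase-locked state of the complete graph is nevertheless almost surely locally exponentially stable at $h=H_n$, for every $p$. This is optimal up to a superexponentially small error: for $n\geq7$ and analytic coupling, no graph locks with positive probability from uniformly random phases once $h\geq H_n+(7/n)^{n-2}$. If $n$ is not a power of two, stability of the complete graph at $H_n$ fails for $p$ near one. For each $n=2^\ell\geq8$, we also construct a trigonometric polynomial coupling for which the complete graph locks at $H_n$ almost surely, from almost every initial state. Finally, we show that, for analytic coupling, the large gains that permit locking form a set of very small measure.
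\end{abstract}

\section{Introduction}
Oscillators that communicate over a digital network update their phases at sampling instants, and some of their links fail at each instant. A long sampling time makes the updates overshoot. Synchronization theorems for such networks therefore assume that the sampling time is small. Our objective is to find out how far this assumption can be relaxed.

We work with the random network model of Jafarian, Mamduhi, and Johansson \cite{JMJ}. It has a coupling function $\Psi$, a coupling strength $\kappa$, a sampling time $\tau$, and a graph $G$ whose edges are present independently with probability $p$. For identical frequencies, Corollary~2 of \cite{JMJ} asserts phase-locking for every $p>0$ if $\tau$ is sufficiently small. The smallness requirement comes from Theorem~2 of that article, which assumes
\begin{equation}\label{eq:source}
\kappa\tau\,\Psi_{\max}\,\lambda_{\max}(G)<\gamma .
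\end{equation}
Here $\Psi_{\max}=\max|\Psi|$, $\gamma<\pi$ is the width of the desired arc, and $\lambda_{\max}(G)$ is the largest Laplacian eigenvalue. For sine coupling on the complete graph $K_n$, this allows $\kappa\tau$ of order $1/n$.

We show that the true limit is of order $n^2$ when $n$ is a power of two. It is governed by $\lambda_*(G)$, the least algebraic connectivity of a spanning tree of $G$. The same constant appears in \cite{JMJ}, but in the lower bound on $\kappa$.

\subsection{Related works}
Kuramoto oscillators with randomly switching links were studied in continuous time in \cite{GHV}, where overshoot does not arise. The linearization of our model is consensus with link failures \cite{HM,PBE}. On $K_n$, the standard second-moment computation shows that it converges in mean square exactly when
\begin{equation}\label{eq:ms}
h:=\kappa\tau\Psi'(0)<\frac{2}{np+2(1-p)} .
\end{equation}

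The closest work is that of Wu, Meng, Yang, Shi, and Johansson \cite{Wu}, on linear sampled-data consensus over random networks. They identify a critical sampling interval for mean-square consensus. For almost sure behavior they give two separate bounds, with consensus below the first and divergence above the second. For the undirected model considered here and $n=2^\ell$, we locate the upper end of the almost surely stable range. We also show that this range is not an interval.

Our construction draws on finite-time consensus. Removing one Laplacian eigenvalue per step, by varying the weights on a fixed graph, is a known device; see \cite{HJOV}. Shi, Li, Johansson, and Johansson \cite{Shi} proved that pairwise averaging reaches exact consensus from all initial values if and only if $n$ is a power of two. Their proof uses a hypercube schedule and an obstruction from denominators, and we adapt both ideas. Other exact schedules are collected in \cite{Nguyen}. The schedules in \cite{Shi,Nguyen} use stochastic matrices, whereas we need a single edge weight of order $n^2$. The remaining tools, namely block contraction and determinant estimates for random matrix products, are standard \cite{Arnold}. We prove the versions that we need.

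\subsection{Main contributions}
Throughout, $0<p<1$ and
\begin{equation}\label{eq:H}
H_n=\frac{1}{2-2\cos(\pi/n)} .
\end{equation}

First, we bound the gain on every connected graph. For analytic $\Psi$, locking from almost every initial state has probability zero if $h\geq1+1/\lambda_*(G)$, or if $n\geq7$ and $h\geq H_n+(7/n)^{n-2}$ (see Theorem~\ref{th:upper}).

Second, we show that the bound is essentially attained. For $n\geq3$, the complete graph is locally stable at $h=H_n$ for all $p$ if and only if $n$ is a power of two. No larger gain is stable for all $p$ (see Theorem~\ref{th:main}). This applies to sine coupling, and it exceeds the range \eqref{eq:ms} by a factor of order $n^3$ for fixed $p$.

Third, we show that locking at this gain can be almost global. For each $n=2^\ell\geq8$ we construct a trigonometric polynomial coupling, depending on $n$ but not on $p$, with this property (see Theorem~\ref{th:global}).

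Fourth, we show that large gains are necessarily exceptional. No network is locally stable at an integer gain, so a sufficient condition of the form $h<c$ must have $c\leq1$. For analytic $\Psi$, the gains in $[t,2t]$ that permit locking have measure $t^{-\Omega(\sqrt t)}$, uniformly in $G$ and $p$ (see Proposition~\ref{pr:thin}).

\subsection{Outline}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:problem} defines the stability notions. Section~\ref{sec:upper} presents the upper bounds, and Section~\ref{sec:lower} the constructions. Section~\ref{sec:concl} concludes. The proofs are in the appendices and do not use the theorems of \cite{JMJ}.

\noindent\textbf{Notation:} The all-ones vector is $\one$, and $J=\one\one^\top/n$. Norms are Euclidean. For a matrix $P$ with $PJ=JP=J$, we write $\|P\|_\perp=\|P-J\|$ for its norm on $\one^\perp$. Expectation is denoted by $\Ex$.

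\section{Model and Preliminaries}\label{sec:model}
Let $G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\geq2$ nodes and $m$ edges. The active sets $S_0,S_1,\ldots\subset\mathcal E$ are independent, and each contains each edge independently with probability $p\in(0,1)$. The phases evolve modulo $2\pi$ by
\begin{equation}\label{eq:model}
\theta_i(k+1)=\theta_i(k)+\tau\omega-\kappa\tau\!\!\!\sum_{j:\{i,j\}\in S_k}\!\!\!\Psi(\theta_i(k)-\theta_j(k)),
\end{equation}
with $\kappa,\tau>0$. The following assumption is always in force.

\begin{assumption}\label{as}
The function $\Psi$ is odd, $2\pi$-periodic, continuously differentiable, and positive on $(0,\pi)$. Moreover, $\Psi'(0)>0$.
\end{assumption}

Put $g=\kappa\tau\Psi$, and call $h=g'(0)$ the \emph{gain}. The phases modulo a common rotation form an $(n-1)$-dimensional torus $X$, whose origin is the phase-locked state. We represent points of $X$ by vectors $x\in\one^\perp$. Let $B_S$ be the incidence matrix of $(\mathcal V,S)$, and let $L_S=B_SB_S^\top$. Then $x(k+1)=F_{S_k}(x(k))$, where
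\[
F_S(x)=x-B_S\,g(B_S^\top x).
\]
The linearization at the origin is given by
\[
M_S=I-hL_S,\qquad P_k(h)=M_{S_{k-1}}\cdots M_{S_0}.
\]
A \emph{word} is a finite sequence of subsets of $\mathcal E$. Every word has positive probability.

\subsection*{Graph theory}
We use two classical facts about the Laplacian of a connected graph with $q\geq2$ nodes. Its smallest nonzero eigenvalue is at least $1/H_q$, with equality for the path \cite{Fiedler}. The product of its nonzero eigenvalues is $q$ times the number of spanning trees, by the matrix-tree theorem. In particular, $\lambda_*(K_n)=1/H_n$.

\begin{lemma}\label{le:graph}
If $S\subset\mathcal E$ is nonempty, then the nonzero eigenvalues of $L_S$ are at least $\lambda_*(G)$, and their product is at least $2$. Also, $H_n-H_{n-1}\geq n/7$ for $n\geq7$.
\end{lemma}

\section{Problem formulation}\label{sec:problem}
A trajectory \emph{locks} if it converges to the origin of $X$.

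\begin{definition}
The network is
\begin{enumerate}
\item \emph{locally stable} if there is $\rho<1$ such that, for almost every sequence $(S_k)$, there are $b>0$ and $C<\infty$ with $\|x(k)\|\leq C\rho^k\|x(0)\|$ for all $k$ and all $\|x(0)\|\leq b$;
\item \emph{almost globally locking} if, from Lebesgue almost every initial state, it locks with probability one;
\item \emph{non-locking} if, from Lebesgue almost every initial state, it locks with probability zero.
\end{enumerate}
\end{definition}

In a locally stable network, the probability of locking tends to one as $x(0)\to0$. Such a network therefore locks with positive probability from uniformly random phases.

\begin{problem}
Given $n$, find the largest gain at which some network \eqref{eq:model} can lock with positive probability from uniformly random phases. Decide whether locking at such a gain can be stable and almost global.
\end{problem}

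The next two lemmas relate these notions to the matrices $M_S$.

\begin{lemma}\label{le:local}
Suppose that $\Ex\log\|P_N(h_0)\|_\perp<0$ for some $N$, the value $-\infty$ being allowed. Then there is $\varepsilon>0$ such that the network is locally stable whenever $|h-h_0|<\varepsilon$. Conversely, local stability at gain $h$ implies $\|P_k(h)\|_\perp\to0$ almost surely.
\end{lemma}

\begin{lemma}\label{le:volume}
Let $\Psi$ be real analytic, and let $U\subset X$ be nonempty and open. Suppose that every $F_S$ is injective on $U$ and satisfies $|\det DF_S|\geq d_S>0$ there, where $\Ex\log d_{S_0}>0$. Then, from almost every initial state, the trajectory is almost surely outside $U$ infinitely often. In particular, the network is non-locking if
\[
\Delta(h):=\Ex\log|\det M_{S_0}|>0 .
\]
\end{lemma}

\section{Limits on the sampling time}\label{sec:upper}
The following bounds do not depend on $p$.

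\begin{theorem}\label{th:upper}
Let $\Psi$ be real analytic. The network is non-locking if either
\begin{enumerate}
\item $h\geq1+1/\lambda_*(G)$, or
\item $n\geq7$ and $h\geq H_n+(7/n)^{n-2}$.
\end{enumerate}
\end{theorem}

Most large gains below these bounds fail as well.

\begin{proposition}\label{pr:thin}
For every $G$ and $p$, the following hold.
\begin{enumerate}
\item The network is not locally stable if $h$ is an integer.
\item It is locally stable if $h<2/(p\lambda_{\max}(G)+2(1-p))$.
\item Let $\Psi$ be real analytic, $t\geq8$, and $\mu=\lfloor\sqrt{t/2}\rfloor$. The network is non-locking for all $h\in[t,2t]$ outside a set of measure at most $6t\,(t/2)^{-(\mu-1)/2}$.
\end{enumerate}
\end{proposition}

Part 2 is the familiar mean-square condition, and its right-hand side tends to one as $p\to0$. Together with part 1, this shows that on every graph the supremum of the valid thresholds $h<c$, over all $p$, is exactly $c=1$. Any example approaching Theorem~\ref{th:upper} for large $n$ must use a specially tuned gain.

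\section{Phase-locking at the largest sampling time}\label{sec:lower}
\subsection{Local stability}
\begin{definition}
A gain $h$ is \emph{deadbeat} for $G$ if some finite product of the matrices $I-hL_S$, $S\subset\mathcal E$, equals $J$.
\end{definition}

A deadbeat word removes the whole linear part of the disagreement. Close enough to the origin, its rare occurrences outweigh the expansion caused by all other steps. We begin with a small case.

\begin{example}
Let $G=K_4$ and $h=H_4=1+1/\sqrt2$. The paths $1$-$2$-$3$-$4$ and $2$-$4$-$1$-$3$ are complementary, so their Laplacians on $\one^\perp$ are $L$ and $4I-L$. There $L$ has eigenvalues $2-\sqrt2$, $2$, and $2+\sqrt2$. The product $(I-hL)(I-h(4I-L))$ annihilates the first and third eigenvectors. It is thus a multiple of the projection onto $(1,-1,-1,1)$. In the same way, the paths $1$-$2$-$4$-$3$ and $2$-$3$-$1$-$4$ give a multiple of the projection onto $(1,-1,1,-1)$. The two vectors are orthogonal, so these four paths form a deadbeat word. Without link failures, stability would require $h<1/2$.
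\end{example}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $G=K_n$ with $n\geq3$, and let $\Psi$ be any function satisfying Assumption~\ref{as}.
\begin{enumerate}
\item If $h_0$ is deadbeat, then for every $p\in(0,1)$ the network is locally stable for all $h$ in an open interval around $h_0$, which may depend on $p$.
\item If $h>2/n$ is not deadbeat, then the network is not locally stable for any $p$ sufficiently close to one.
\item Every deadbeat gain is at most $H_n$. The gain $H_n$ is deadbeat if and only if $n$ is a power of two. In that case there is a deadbeat word consisting of $\frac n2\log_2n$ Hamiltonian paths.
\end{enumerate}
\end{theorem}

\textbf{Sketch of the proof:} At gain $H_n$, a Hamiltonian path annihilates only its slowest mode. For $n=2^\ell$ we find $n/2$ such paths with commuting Laplacians. Their product annihilates half of $\R^n$ and acts as a scalar on each remaining level of a binary tree on the nodes. Relabeling the tree in $\ell$ ways gives commuting products that together annihilate $\one^\perp$. For other $n$, the number $H_n$ is an algebraic integer, so no product can have entries $1/n$. See Appendix~\ref{ap:main}.

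Theorems~\ref{th:upper} and~\ref{th:main} immediately give the following.

\begin{corollary}\label{co}
Let $n=2^\ell\geq8$ and $p\in(0,1)$, and let $\Psi$ be real analytic, for instance $\Psi=\sin$. Let $h^*$ be the supremum of the gains at which some connected graph on $n$ nodes locks with positive probability from uniformly random phases. Then
\[
H_n<h^*\leq H_n+(7/n)^{n-2}.
\]
\end{corollary}

For $n=64$ and $p=1/2$, condition \eqref{eq:ms} reads $h<2/33$. Corollary~\ref{co} places $h^*$ within $10^{-59}$ of $H_{64}\approx415.09$.

\begin{remark}
The order $n^2$ is also attained when $n$ is an odd prime. The cycle on $\Z/n\Z$ with edges $\{i,i+s\}$ has eigenvalue $2-2\cos(2\pi js/n)$ on the $j$th Fourier mode. For each $j\neq0$, some $s\in\{1,\ldots,(n-1)/2\}$ satisfies $js\equiv\pm1$. Hence $1/(2-2\cos(2\pi/n))\sim n^2/(4\pi^2)$ is deadbeat for $K_n$.
\end{remark}

\subsection{Almost global locking}
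The upper bound cannot be lowered by asking for almost global locking, as long as all analytic couplings are allowed.

\begin{theorem}\label{th:global}
For each $n=2^\ell\geq8$ there is a trigonometric polynomial $\Psi_n$ satisfying Assumption~\ref{as}, with $\Psi_n'(0)=1$, such that the network on $K_n$ with $\kappa\tau=H_n$ is locally stable and almost globally locking for every $p\in(0,1)$.
\end{theorem}

\textbf{Sketch of the proof:} Call a state \emph{antipodal} if its phases take exactly two values, at distance $\pi$. Such states are fixed by every $F_S$. We design a coupling for which every other state can be steered arbitrarily close to the origin. An antipodal state has clusters of at most $n-1$ nodes, and the gain $H_n$ is too large for them. This makes the dynamics expand volume there, so almost no trajectory is trapped. The properties needed survive approximation by a trigonometric polynomial. See Appendices~\ref{ap:reach} and~\ref{ap:global}.

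\section{Conclusions}\label{sec:concl}
For $n=2^\ell\geq8$ identical oscillators with analytic coupling and Bernoulli links, the supremum of the gains compatible with phase-locking is $H_n$, up to an error of at most $(7/n)^{n-2}$. Conditions of threshold type, in contrast, cannot go beyond gain one. The examples rely on very rare words, so the stability windows and neighborhoods given by our proofs are extremely small. They mark the limit of what can be proved about the model and are not a design rule. We have not determined the exact supremum when $n$ is not a power of two. We also do not know whether Theorem~\ref{th:global} holds for sine coupling.

\appendices

\section{Proof of Lemma~\ref{le:graph}}
\begin{IEEEproof}
Choose a forest $S'\subset S$ with the same components as $S$, and extend it to a spanning tree $T$ of $G$. We have $L_S\succeq L_{S'}$, and the two matrices have the same kernel. The smallest nonzero eigenvalue of $L_{S'}$ is the smallest eigenvalue of $B_{S'}^\top B_{S'}$. This is a principal submatrix of $B_T^\top B_T$, whose eigenvalues are at least $\lambda_*(G)$. The first claim follows. The second follows by applying the matrix-tree theorem to each component.

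Finally, $H_q=1/(4\sin^2(\pi/2q))$, and $y^{-2}\leq\sin^{-2}y\leq y^{-2}+1$ on $(0,\pi/2]$. Thus $H_n-H_{n-1}\geq(2n-1)/\pi^2-1/4$, which is at least $n/7$ for $n\geq7$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{le:local}}
\begin{IEEEproof}
The matrix $P_N(h_0)$ takes finitely many values. We can therefore choose $\eta,c>0$ with
\[
\Ex\log\big(\|P_N(h_0)\|_\perp+\eta\big)=-2c .
\]
By continuity there is $\varepsilon\in(0,1/2)$ with the following property. If, at each of $N$ steps, the weight $h_0$ of each active edge is replaced by any number within $2\varepsilon$ of it, then the product changes by at most $\eta$ in norm.

Let $|h-h_0|<\varepsilon$. Choose $\delta>0$ with $|g(y)/y-h_0|\leq2\varepsilon$ for $0<|y|\leq2\delta$. If $\|x\|\leq\delta$, then $F_S(x)$ is obtained by multiplying $x$ by one of these perturbed matrices. Each has norm at most $\Lambda=1+(h_0+1)n$.

Apply the strong law of large numbers to consecutive blocks of $N$ steps, and bound an incomplete block by $\Lambda^N$. This gives an almost surely finite $C\geq1$, depending only on $(S_k)$, such that
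\[
\|x(k)\|\leq Ce^{-ck/N}\|x(0)\|
\]
as long as $x(0),\ldots,x(k-1)$ have norm at most $\delta$. If $\|x(0)\|\leq\delta/C$, the bound holds for all $k$ by induction.

For the converse, differentiate the map $x(0)\mapsto x(k)$ at the origin. Local stability gives $\|P_k(h)\|_\perp\leq C\rho^k$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{le:volume}}
\begin{IEEEproof}
Almost surely $\sum_{k<K}\log d_{S_k}\to\infty$. Fix such a sequence and a time $k_0$. Let $Z$ be the set of states at time $k_0$ whose trajectories lie in $U$ at all times $k\geq k_0$. Injectivity and change of variables give
\[
\operatorname{vol}(Z)\prod_{k=k_0}^{K}d_{S_k}\leq\operatorname{vol}(X)
\]
for all $K\geq k_0$. Hence $Z$ is null.

Each function $\det DF_S$ is analytic on $X$ and not identically zero. So $F_S$ is a local diffeomorphism off a closed null set, and preimages of null sets are null. The initial states that lead into $Z$ at time $k_0$ thus form a null set. A union over $k_0$ and Fubini's theorem prove the first claim.

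If $\Delta(h)>0$, then every $M_S$ is invertible. The first claim applies to a small ball around the origin, with $d_S=e^{-\Delta(h)/2}|\det M_S|$. A trajectory that is outside this ball infinitely often does not lock.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:upper}}
\begin{IEEEproof}
Since $M_\emptyset=I$, it suffices by Lemma~\ref{le:volume} to show that $|\det M_S|\geq2$ for all $S\neq\emptyset$. With products taken over the nonzero eigenvalues of $L_S$, Lemma~\ref{le:graph} gives
\begin{equation}\label{eq:det}
|\det M_S|=\prod_\lambda\lambda\,\Big|h-\frac1\lambda\Big|\geq2\prod_\lambda\Big|h-\frac1\lambda\Big| .
\end{equation}
In case 1, each factor on the right is at least one.

Now let $n\geq7$ and $h\geq H_n$. If $(\mathcal V,S)$ is disconnected, then its components have at most $n-1$ nodes. Hence $1/\lambda\leq H_{n-1}$, and each factor is at least $n/7\geq1$. We record this for later use:
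\begin{equation}\label{eq:disc}
|\det M_S|\geq2\quad\text{if $S\neq\emptyset$ and $(\mathcal V,S)$ is disconnected.}
\end{equation}
If $(\mathcal V,S)$ is connected, let $0<\lambda_2\leq\cdots\leq\lambda_n$ be the nonzero eigenvalues. In case 2 we have $h-1/\lambda_2\geq(7/n)^{n-2}$. The graph contains a spanning forest with exactly two components, and comparison with this forest gives $\lambda_3\geq1/H_{n-1}$. The other $n-2$ factors in \eqref{eq:det} are therefore at least $n/7$, which completes the proof.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:thin}}
\begin{IEEEproof}
\textbf{Part 1:} The matrix $P_k(h)$ has integer entries, so $\|P_k(h)-J\|\geq1/n$. Apply Lemma~\ref{le:local}.

\textbf{Part 2:} With $L=L_{\mathcal E}$, we have $\Ex L_{S_0}=pL$ and $\Ex L_{S_0}^2=p^2L^2+2p(1-p)L$. Hence
\[
\Ex M_{S_0}^2=I-hpL\big(2I-h(pL+2(1-p)I)\big).
\]
This matrix has norm $\sigma<1$ on $\one^\perp$. Summing over an orthonormal basis gives $\Ex\|P_N\|_\perp^2\leq(n-1)\sigma^N$. Jensen's inequality and Lemma~\ref{le:local} apply for large $N$.

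\textbf{Part 3:} Call an eigenvalue \emph{small} if it lies in $(0,2/t)$. We claim that a connected graph with $q$ nodes has at most $(q-1)/\mu$ small eigenvalues.

Root a spanning tree. If $q<\mu$, mark the root. Otherwise, repeatedly mark a deepest node whose remaining subtree has at least $\mu$ nodes, and delete that subtree. At most $\max(1,q/\mu)$ nodes are marked. Removing only the marked nodes from the original tree leaves pieces with fewer than $\mu$ nodes.

Let $x$ vanish on the marked nodes. Each node of a piece is joined to a marked node by at most $\mu$ tree edges that meet the piece. By the Cauchy--Schwarz inequality, summed over nodes and pieces, $\|x\|^2\leq\mu^2x^\top Lx$, where $L$ is the Laplacian of the graph. So at most $\max(1,q/\mu)$ eigenvalues lie below $\mu^{-2}$. One of them is zero, and $2/t\leq\mu^{-2}$. This proves the claim.

Let $R>0$ be the expected rank of $L_{S_0}$. Let $\nu$ be the expected counting measure of its small eigenvalues, and let $s$ be the mass of $\nu$. The claim gives $s\leq R/\mu$. Small eigenvalues are less than one, so the product of the other nonzero eigenvalues is at least one. Each of the latter satisfies $h\lambda-1\geq t\lambda/2$ for $h\geq t$. Therefore
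\[
\Delta(h)\geq(R-s)\log\frac t2+\int\log|1-h\lambda|\,d\nu(\lambda).
\]
If $s=0$, this is positive. If $s>0$ and $\Delta(h)\leq0$, Jensen's inequality gives
\[
\frac1s\int|1-h\lambda|^{-1/2}\,d\nu(\lambda)\geq(t/2)^{(\mu-1)/2}.
\]
For every $\lambda>0$ we have $\int_t^{2t}|1-h\lambda|^{-1/2}dh\leq6t$. Indeed, the integrand is at most $\sqrt2$ if $\lambda\leq1/(4t)$. Otherwise the integral is at most $4\sqrt{t/(2\lambda)}\leq4\sqrt2\,t$. Markov's inequality and Lemma~\ref{le:volume} finish the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
\begin{IEEEproof}
\textbf{Part 1:} A deadbeat word of length $N$ has positive probability, so $\Ex\log\|P_N(h_0)\|_\perp=-\infty$. Apply Lemma~\ref{le:local}.

\textbf{Part 2:} We first find $c>0$ such that every product $P$ of $N\geq1$ matrices $M_S$ satisfies $\|P\|_\perp\geq c^N$. This is clear if all $M_S$ are invertible. Otherwise $1/h$ is a Laplacian eigenvalue, so $h$ is algebraic, of degree $d$ say. Choose an integer $b\geq1$ such that $bh$ is an algebraic integer.

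Since $h$ is not deadbeat, $P-J$ has a nonzero entry $e$. The number $nb^Ne$ is a nonzero algebraic integer in $\mathbb Q(h)$, so its field norm has modulus at least one. All conjugates of $e$ have modulus at most $C^N$, where $C$ depends only on $n$ and $h$. Thus
\[
(nb^N)^d\,C^{N(d-1)}\,|e|\geq1,
\]
which provides $c$.

When all edges are active, $M_S$ acts on $\one^\perp$ as the scalar $1-hn$. These factors can be pulled out of $P_k$. By the strong law, almost surely
\[
\liminf_{k\to\infty}\frac{\log\|P_k\|_\perp}{k}\geq p^m\log(hn-1)+(1-p^m)\log c .
\]
Since $hn-1>1$, the right side is positive for $p$ near one. Lemma~\ref{le:local} then excludes local stability.

\textbf{Part 3, necessity:} A product equal to $J$ has a singular factor. So $1/h$ is a nonzero eigenvalue of some $L_S$, and $h\leq H_n$ by Lemma~\ref{le:graph}.

Suppose that $n$ is not a power of two. The order $2n$ of $\zeta=e^{\mathrm i\pi/n}$ then has at least two distinct prime factors, so $1-\zeta$ is an algebraic unit \cite[Prop.~2.8]{Wash}. It follows that $H_n=1/((1-\zeta)(1-\zeta^{-1}))$ is an algebraic integer. So are the entries of every product of the $M_S$, whereas $1/n$ is not.

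\textbf{Part 3, construction:} Let $n=2^\ell$. Identify the nodes with the $n$ classes $\{a,-a\}$ of odd residues modulo $4n$. A vector is then an even function on the odd residues. For odd $s$, define
\[
(L^{(s)}x)(a)=2x(a)-x(a+2s)-x(a-2s).
\]
Since $x(-1)=x(1)$ and $x(2n+1)=x(2n-1)$, the operator $L^{(1)}$ is the Laplacian of the path $1,3,\ldots,2n-1$. Multiplication by $s$ permutes the nodes. Hence $L^{(s)}$ is the Laplacian of the Hamiltonian path $s,3s,\ldots,(2n-1)s$.

The nonzero vectors $u_j(a)=\cos(\pi ja/2n)$, $0\leq j<n$, satisfy
\[
L^{(s)}u_j=\big(2-2\cos(\pi js/n)\big)u_j .
\]
They form an orthogonal basis, since the eigenvalues for $s=1$ are distinct. Put
\[
Q=\prod_{0<s<n,\ s\text{ odd}}\big(I-H_nL^{(s)}\big),
\]
and write $Qu_j=c_ju_j$. The index $s$ runs over the units modulo $2n$ up to sign, and multiplication by an odd number permutes these. So for $j\neq0$, the number $c_j$ depends only on the largest power of two dividing $j$. Also $c_0=1$, and the factor $s=1$ gives $c_1=0$.

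For $0\leq t\leq\ell$, let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}\{u_j:2^t\mid j\}$. We have shown that
\begin{equation}\label{eq:Q}
Q=\sum_{t=1}^{\ell-1}c_{2^t}(\Pi_t-\Pi_{t+1})+\Pi_\ell .
\end{equation}

Let $\mathcal P_t$ be the partition of the nodes according to the class of $\pm a$ modulo $4n/2^t$. It has $n/2^t$ blocks. Each $u_j$ with $2^t\mid j$ is constant on these blocks. By counting dimensions, $\Pi_t$ is the operator that averages over the blocks of $\mathcal P_t$.

The partition $\mathcal P_0$ consists of singletons, and each block of $\mathcal P_{t+1}$ is the union of two blocks of $\mathcal P_t$. We can therefore label the nodes by $\{0,1\}^\ell$ so that the blocks of $\mathcal P_t$ are obtained by varying the first $t$ bits. Let $A_i$ be the operator that averages over bit $i$. The $A_i$ commute, and $\Pi_t=A_1\cdots A_t$. By \eqref{eq:Q}, $Q=A_1R_1$ for a polynomial $R_1$ in $A_1,\ldots,A_\ell$.

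Conjugate $Q$ by the permutation of the nodes that exchanges bits $1$ and $i$. The result $Q_i$ is again the product of the matrices of $n/2$ Hamiltonian paths. It has the form $A_iR_i$, with $R_i$ a polynomial in $A_1,\ldots,A_\ell$. Consequently,
\[
Q_1\cdots Q_\ell=R_1\cdots R_\ell\,A_1\cdots A_\ell=R_1\cdots R_\ell\,J .
\]
This product annihilates $\one^\perp$ and fixes $\one$, so it equals $J$.
\end{IEEEproof}

\section{Lemma~\ref{le:reach}: Statement and Proof}\label{ap:reach}
Let $G=K_n$ with $n\geq8$. Put $h=H_n$ and $r=2h-1$, so that $r>12$. Fix $\delta>0$ with $3\delta\sqrt n\leq1$ and $3r\delta\leq1$. Given $a>0$ and $\eta\in(0,1/2)$, choose a smooth, odd, $2\pi$-periodic function $g$ such that $g(y)/y$ is positive and nonincreasing on $(0,\pi)$, and
\begin{equation}\label{eq:g}
g(y)=\begin{cases}
hy,&0\leq y\leq(1-\eta)\delta,\\
y/2,&\delta\leq y\leq1,\\
a(\pi-y),&y\text{ near }\pi .
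\end{cases}
\end{equation}

\begin{lemma}\label{le:reach}
If $\eta$ is sufficiently small in terms of $n$, then every state that is not antipodal can be brought arbitrarily close to the origin by a word.
\end{lemma}

\begin{IEEEproof}
We work with real representatives of the phases. Activating a single edge preserves the midpoint of its two coordinates and changes their difference from $y$ to $f(y)=y-2g(y)$.

\textbf{Step 1: reaching a short arc.} For $\delta\leq y<\pi$ we have $0\leq f(y)<y$. Since $g$ is bounded away from zero on $[\delta,y]$, finitely many activations bring the difference into $[0,\delta)$. We call this \emph{closing} the pair.

Let $V$ be the minimum of $\sum_i(x_i-\bar x)^2$ over the real representatives $x$ of a state, where $\bar x$ is the mean. Let $x$ be a minimizer. Shifting one coordinate by $\pm2\pi$ shows that $|x_i-\bar x|\leq\pi(1-1/n)$. So the coordinates of $x$ have diameter less than $2\pi$.

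Suppose that $y=x_j-x_i\in[2\delta,\pi)$ for some pair. Closing it lowers $V$ by at least $3\delta^2/2$. We can obtain such a decrease without producing an antipodal state. Indeed, suppose that closing $\{i,j\}$ produces one, and let $b$ be the midpoint of this pair. All other coordinates then lie in $b+\pi\Z$, and one of them, $x_l$, equals $b\pm\pi$. By symmetry take $x_l=b+\pi$. Close instead the pair $\{j,l\}$, whose difference is $\pi-y/2\in(\pi/2,\pi)$. Afterwards $x_i=b-y/2$, and a fourth coordinate is still in $b+\pi\Z$. This state is not antipodal.

After finitely many such moves, we reach a state that is not antipodal and whose minimizer has all distances in $[0,2\delta)\cup[\pi,2\pi)$. Being at distance less than $2\delta$ is then an equivalence relation, with at most two classes. If there were two, their means would differ by at most $\pi$, since otherwise shifting the upper class by $-2\pi$ would lower the sum of squares. All distances between the classes would then equal $\pi$, and the state would be antipodal. Hence there is one class. The state has a representative $x^0\in\one^\perp$ with $\|x^0\|\leq2\delta\sqrt n$.

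\textbf{Step 2: merging pairs.} Put $Y_j=r^{-j}\delta$ and
\[
I_j=\big((1-\eta)Y_j,\,Y_j\big),\qquad\mathcal B=\bigcup_{j\geq0}I_j .
\]
A pair at distance $y\in(0,1]\setminus\mathcal B$ can be \emph{merged}, that is, moved exactly to its midpoint. If $y\geq\delta$, one activation does this. Otherwise, each activation multiplies the distance by $r$ until it first exceeds $(1-\eta)\delta$. Since $y\notin\mathcal B$, it then lies in $[\delta,r\delta]$, and one more activation merges the pair.

\textbf{Step 3: reaching the origin.} Let $\mathcal A\subset\one^\perp$ be the closure of the set of vectors reachable from $x^0$. It is mapped into itself by every $F_S$. Let $z\in\mathcal A$ have minimal norm, and suppose that $z\neq0$. All distances between its coordinates are at most $\sqrt2\|x^0\|\leq1$. Merging lowers the norm, so every nonzero distance belongs to $\mathcal B$.

Let the diameter $y$ of the coordinates lie in $I_j$, and write $Y=Y_j$. Each coordinate is at a distance in $[y/2,y]$ from the minimum or from the maximum. Since $r>12$, this distance also lies in $I_j$. At least three coordinates use the same extreme. By symmetry and relabeling, we may assume that
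\[
y_i:=z_i-z_1\in I_j,\qquad i=2,3,4 .
\]

We claim that $g(y_i)\in cI_j$, where $c=h$ if $j\geq1$, and $c=1$ if $j=0$. For $j\geq1$ this follows from \eqref{eq:g}. For $j=0$ we have $-ry_i\leq f(y_i)\leq0$. Minimality of $z$ forces $|f(y_i)|\geq y_i$. It also forces $|f(y_i)|\in\mathcal B$, since otherwise the pair could be merged. Thus $y_i\leq-f(y_i)<\delta$, and $g(y_i)=(y_i-f(y_i))/2\in I_0$. This proves the claim.

Activate the three edges $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ together. The new vector $z'$ satisfies, for $i=2,3,4$,
\[
z_1'-z_i'=-y_i+g(y_i)+\sum_{l=2}^4g(y_l)=sY+O(\eta Y).
\]
Here $s=4c-1\in\{3,\,2r+1\}$, and the implied constants depend only on $n$. We have
\[
1<\tfrac32<3<r<r+\tfrac12<2r+1<r^2 ,
\]
so neither $s$ nor $s/2$ is an integer power of $r$. For small $\eta$, distances of the form $sY+O(\eta Y)$ or $sY/2+O(\eta Y)$ therefore lie in $(0,1]\setminus\mathcal B$.

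By Step 2 we may merge $\{1,2\}$, then $\{1,3\}$, and then $\{2,4\}$. The four coordinates are now within $O(\eta Y)$ of each other. Their sum and all other coordinates are the same as in $z$. Their sum of squared deviations from their mean was at least $y_2^2/2\geq Y^2/8$ in $z$, and is now $O(\eta^2Y^2)$. For small $\eta$ this contradicts minimality. Hence $0\in\mathcal A$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:global}}\label{ap:global}
\begin{IEEEproof}
Let $g$ be as in Lemma~\ref{le:reach}. We first choose the parameter $a$. At an antipodal state $z$, split $S$ into the edges $S'$ within the two clusters and the edges $S''$ between them. Then
\[
DF_S(z)=I-hL_{S'}+aL_{S''}.
\]
If $S'\neq\emptyset$, the determinant has modulus at least two at $a=0$, by \eqref{eq:disc}. If $S'=\emptyset$ and $S''\neq\emptyset$, it exceeds one for all $a>0$. There are finitely many pairs $(z,S)$. So we can fix $a>0$ such that $|\det DF_S(z)|>1$ for all antipodal $z$ and all $S\neq\emptyset$.

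Next we choose sets $U$ and $U_0$ such that the following three properties hold for every odd, $2\pi$-periodic $\tilde g$ sufficiently close to $g$ in $C^1$. The corresponding maps are denoted by $\tilde F_S$.

(i) \emph{There is an open set $U$, containing the antipodal states, on which each $\tilde F_S$ is injective, and on which $|\det\tilde{DF}_S|\geq d>1$ for $S\neq\emptyset$.} Take a union of small balls around these states. On the ball around $z$, the derivative of $\tilde F_S$ is uniformly close to the invertible matrix $DF_S(z)$. This gives injectivity on that ball and the determinant bound. The centers are fixed points and the maps are uniformly Lipschitz, so different balls have disjoint images.

(ii) \emph{There is an open ball $U_0$ around the origin on which one fixed word at least halves the norm.} Use the deadbeat word of Theorem~\ref{th:main}, of length $N$. Take the radius $\delta/(4\Lambda^N)$, where $\Lambda=1+(h+1)n$. All differences along the word are then at most $\delta/2$, and on that range $\tilde g(y)/y$ is uniformly close to $h$. As in the proof of Lemma~\ref{le:local}, the word multiplies the state by a matrix close to $J$.

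(iii) \emph{There is a finite set of words such that each point of $X\setminus U$ is sent into $U_0$ by one of them.} By Lemma~\ref{le:reach}, each such point has a compact neighborhood that is sent into $U_0$ by one word when the coupling is $g$. Finitely many of these neighborhoods cover $X\setminus U$. The finitely many inclusions persist for $\tilde g$.

The Fej\'er means of $g$ are odd trigonometric polynomials and converge to $g$ in $C^1$. Multiply them by constants tending to one, so that the derivative at zero is exactly $h$. They vanish at $0$ and $\pi$. Since $g'(0)>0>g'(\pi)$, they are eventually positive on $(0,\pi)$. Choose such a polynomial $\tilde g$ satisfying (i)--(iii), and set $\Psi_n=\tilde g/H_n$. No choice so far has involved $p$.

Now fix $p\in(0,1)$, and let $\varphi(x)$ be the probability of locking from $x$. The network is locally stable by Theorem~\ref{th:main}, so $\varphi\geq1/2$ on some ball around the origin. By (ii) and (iii), this ball can be reached from every point of $X\setminus U$ by a word of bounded length. Hence $\varphi\geq c$ on $X\setminus U$ for some $c>0$.

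By (i) and Lemma~\ref{le:volume}, from almost every initial state the trajectory almost surely visits $X\setminus U$ infinitely often. Thus $\limsup_k\varphi(x(k))\geq c$. By the Markov property and L\'evy's zero--one law, $\varphi(x(k))$ converges almost surely to the indicator of the event that the trajectory locks. This indicator is therefore one almost surely.
\end{IEEEproof}

\end{document}
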